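\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Universality and Hardness of the Service Rate Region of Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region (SRR) of the binary Reed-Muller code $\RM(r,m)$, with the monomial generator matrix and unit server capacities, is known for $r=1$ and for $m=r+1$. Its exact characterization in general has been an open problem. We show that this problem contains the SRR problem of every binary linear code. If $\min\{r,m-r\}\ge C\log N$ for an absolute constant $C$, then the SRR of any binary code of length $N\ge2$, with any generator matrix and any capacities, is up to scaling an axis-parallel slice of the SRR of $\RM(r,m)$. Consequently, for $r=\lfloor\delta m\rfloor$ with a fixed rational $0<\delta<1$, membership in the SRR is NP-complete, and every exact linear or semidefinite description has size $2^{n^{\Omega(1)}}$, where $n=2^m$. We also show that throughout the range $2\le r\le m-2$, computing the maximum total rate of a list of message symbols is NP-hard, the input size being $m$ plus the length of the list.
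\end{abstract}

\section{Introduction}

In a coded storage system a request for a message symbol can be sent to any one of its recovery sets. The service rate region (SRR) is the polytope of demand vectors that can be served in this way without overloading a server~\cite{aktas,polytope}. For Reed-Muller (RM) codes, Kazemi, Kurz, and Soljanin~\cite{kks} determined the region in the first-order case, where two inequalities besides nonnegativity suffice. For higher orders, Ly, Soljanin, and Lalitha~\cite{lsl} found the maximum rate of each symbol and placed the region between two simplices that differ by a factor of at most two. Yu, Sun, and Zhang~\cite{ysz} then showed that the SRR of $\RM(r,r+1)$ is a simplex, derived inequalities for pairs of symbols, and studied the total rate of $\RM(2,4)$. Bounds based on the Plotkin construction appear in~\cite{plotkin}.

The question left open by these works is whether the exact region can be described for general $r$ and $m$. In~\cite{lsl} its difficulty is attributed to an unsolved weight enumeration problem, which one meets when listing all recovery sets. This does not settle the matter, because a region can have a short description even when its recovery sets are complicated. Nor does the hardness of decoding~\cite{bmvt} or of flow problems (see~\cite{truemper}) for an \emph{arbitrary} binary matrix settle it. Here there is just one polytope for each pair $(r,m)$, the matrix is highly structured, and all capacities are equal, so only the demand vector is free.

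We answer the question in the negative. As in~\cite{lsl,ysz}, RM codes are taken with the monomial generator matrix, and capacities equal one unless stated otherwise.
\begin{itemize}
\item The SRR of every binary $K\times N$ matrix, with arbitrary capacities, is a scaled slice of the SRR of $\RM(r,m)$ as soon as $\min\{r,m-r\}\ge C\log_2(K+N)$ (Theorem~\ref{thm:main}). In particular, an RM code of length polynomial in $K+N$ suffices.
\item When $r$ is a fixed rational fraction of $m$, strictly between $0$ and $1$, membership in the SRR is NP-complete. Unconditionally, the region then has $2^{n^{\Omega(1)}}$ facets and vertices, and the same lower bound holds for linear and semidefinite descriptions with auxiliary variables (Theorem~\ref{thm:hard}).
\item For $2\le r\le m-2$, it is NP-hard to decide whether the total rate of a given list of symbols is bounded by $2^{m-r}$, where the input is $m$ in unary and the list (Theorem~\ref{thm:sum}). For $r=1$ and for $m=r+1$ this bound always holds~\cite{kks,ysz}. Hardness therefore begins immediately beyond the two solved families.
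\end{itemize}
The main idea is to use demands on auxiliary symbols to imitate unequal capacities. We construct a background demand that leaves a prescribed amount of capacity on selected servers, and we prove by duality that rerouting it gains nothing for the remaining symbols. The outcome is similar in spirit to the universality of three-way transportation polytopes~\cite{dlo}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and denote unit vectors by $\be_i$. A binary vector $x$ is identified with its support, $|x|$ is its weight, and $x_A$ is its restriction to a set $A$ of coordinates. The indicator function of a set $R$ is $\one_R$. For a real function $w$ we put $w(R)=\sum_{x\in R}w(x)$.

\subsection{Service Rate Regions and Duality}

Let $\bG\in\F^{K\times N}$, with rows indexed by message symbols and columns by servers. A \emph{recovery set} of symbol $i$ is a set of columns whose sum is $\be_i$. We do not require it to be minimal, which has no effect on the region. We also allow $\bG$ to have any rank.

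An \emph{allocation} assigns a nonnegative rate to each recovery set. It serves the demand $\bl\in\R_{\ge0}^K$ if the rates of the recovery sets of symbol $i$ add up to $\lambda_i$ for each $i$. The \emph{load} of a server is the total rate of the sets containing it. For capacities $\bmu\in\R^N_{\ge0}$, the SRR $\cS(\bG,\bmu)$ consists of the demands served by an allocation with load at most $\mu_j$ on each server $j$. We have $\cS(\bG,\varepsilon\bmu)=\varepsilon\cS(\bG,\bmu)$ for $\varepsilon>0$. Since recovery sets are nonempty, $\sum_i\lambda_i\le\sum_j\mu_j$ on the region.

For a weight function $w\ge0$ on the servers, let $c_i(w)$ be the minimum of $w(R)$ over the recovery sets $R$ of symbol $i$. The next lemma is linear programming duality; see also~\cite{kks,lsl}.

\begin{lemma}\label{lem:dual}
Suppose that every symbol has a recovery set.
\begin{enumerate}
\item[(i)] A vector $\bl\ge0$ lies in $\cS(\bG,\bmu)$ if and only if $\sum_i c_i(w)\lambda_i\le\sum_j w(j)\mu_j$ for all $w\ge0$.
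\item[(ii)] With unit capacities, the maximum of $\sum_{i\in\cT}\lambda_i$ over the SRR equals the minimum total weight of a function $w\ge0$ with $c_i(w)\ge1$ for all $i\in\cT$.
\end{enumerate}
\end{lemma}

\subsection{Reed-Muller Codes and Their Recovery Sets}

Let $0\le r<m$, and put $s=m-r$, $n=2^m$ and $k=\sum_{i\le r}\binom mi$. The message symbols of $\RM(r,m)$ are the coefficients of the monomials $x^T=\prod_{i\in T}x_i$, $|T|\le r$, in a polynomial $f$ over $\F$. Server $x\in\F^m$ stores $f(x)$. We call $T$ itself a symbol, of \emph{order} $|T|$. The SRR is denoted by $\cS_{r,m}(\bmu)$, or by $\cS_{r,m}$ for unit capacities.

Let $V_T=\{x:x\subseteq T\}$ and $y^A=\prod_{i\in A}(1+x_i)$, so that $\one_{V_T}=y^{[m]\setminus T}$. We use three standard facts~\cite[Ch.~13]{ms}. The dual of $\RM(r,m)$ is $\RM(s-1,m)$. A nonzero function of degree at most $j$ on a binary vector space is nonzero on at least a fraction $2^{-j}$ of the space. Finally, if a polynomial of degree less than $s$ is summed over all values of $j$ of its variables, the result has degree less than $s-j$.

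\begin{lemma}\label{lem:rec}
Let $|T|\le r$ and $A=[m]\setminus T$. A set $R$ is a recovery set of $T$ if and only if $\one_R=y^A+g$ over $\F$ with $\deg g<s$. In particular $V_T$ is a recovery set, and if $|T|=r$ then so is each of its $2^s$ cosets $\{x:x_A=a\}$.
\end{lemma}

\begin{proof}
The sum $\sum_{x\in V_T}x^S$ is odd exactly when $S=T$, so $V_T$ is a recovery set. The other recovery sets differ from it by dual codewords. If $|A|=s$, the polynomial $\prod_{i\in A}(1+x_i+a_i)$ has the stated form.
\end{proof}

Our weight functions will be built from subspaces, in analogy with the hyperplane bounds of~\cite{kks}.

\begin{lemma}\label{lem:sub}
Let $T$ be a symbol and $U\subseteq\F^m$ a subspace with $|V_T\cap U|\le2^{-s}|U|$. Then $|R\cap U|\ge|V_T\cap U|$ for every recovery set $R$ of $T$.
\end{lemma}

\begin{proof}
Write $\one_R=\one_{V_T}+g$ with $\deg g<s$. If $g$ vanishes on $U$, equality holds. Otherwise $g$ is nonzero on at least $2^{1-s}|U|$ points of $U$, and $|R\cap U|\ge2^{1-s}|U|-|V_T\cap U|\ge|V_T\cap U|$.
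\end{proof}

We also need to pass to larger parameters. Let $\tilde r\ge r$, $\tilde s\ge s$ and $\tilde m=\tilde r+\tilde s$. Partition $[\tilde m]$ into $[m]$, a set $P$ of size $\tilde r-r$, and a set $P'$ of size $\tilde s-s$.

\begin{lemma}\label{lem:pad}
Let $T_0\subseteq[m]$ have size $r$.
\begin{enumerate}
\item[(i)] If $\bl\in\cS_{r,m}$, then $\tilde\bl=\sum_T\lambda_T\be_{T\cup P}+(2^{\tilde s}-2^s)\be_{T_0\cup P}$ lies in $\cS_{\tilde r,\tilde m}$.
\item[(ii)] For every $w\ge0$ on $\F^m$ there is $\tilde w\ge0$ on $\F^{\tilde m}$, of total weight $2^{\tilde s-s}w(\F^m)$, such that $c_{T\cup P}(\tilde w)\ge c_T(w)$ for all symbols $T$ of $\RM(r,m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the servers as $(x,x',x'')\in\F^m\times\F^P\times\F^{P'}$. If $R$ recovers $T$, then $R\times\F^P\times\{0\}$ recovers $T\cup P$ by Lemma~\ref{lem:rec}. These sets avoid the servers with $x''\ne0$, which form $2^{\tilde s}-2^s$ cosets of $V_{T_0\cup P}$. This proves (i).

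For (ii), let $\tilde w(x,x',x'')$ be $w(x)$ if $x'=0$ and zero otherwise. Suppose that $\tilde R$ recovers $T\cup P$. Then $\sum_{x''}\one_{\tilde R}(x,0,x'')$, computed in $\F$, is $y^{[m]\setminus T}$ plus a polynomial of degree less than $s$. Its support $R$ therefore recovers $T$. For each $x\in R$ some point $(x,0,x'')$ lies in $\tilde R$, so $\tilde w(\tilde R)\ge w(R)$.
\end{proof}

\section{Universality of the SRR of High-Order Reed-Muller Codes}

Our main result is the following. The restriction $\mu_j\le1$ is only a normalization.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\bG\in\F^{K\times N}$ and suppose that $\min\{r,m-r\}\ge C\log_2(K+N)$. Then there exist distinct symbols $T_1,\dots,T_K$ of $\RM(r,m)$, a number $\varepsilon\ge(K+N)^{-C}$, and an affine map $\bb:[0,1]^N\to\R^k_{\ge0}$ whose coordinates $T_1,\dots,T_K$ are zero, such that
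\[
\bl\in\cS(\bG,\bmu)\iff \bb(\bmu)+\varepsilon\sum_{i=1}^K\lambda_i\be_{T_i}\in\cS_{r,m}
\]
for all $\bmu\in[0,1]^N$ and $\bl\in\R^K_{\ge0}$. These data are rational and can be computed in time polynomial in $n=2^m$.
\end{theorem}

We first construct the background allocation. We then use it to simulate a shorter RM code with arbitrary capacities, and finally realize $\bG$ inside that code.

\subsection{An Allocation with Prescribed Residual Capacities}

Suppose that $[m]$ is partitioned into blocks $B_0,\dots,B_t$ with $|B_j|=2h_j-1$ and $h_j\ge4$, and that $s=2(t+1)$. Define
\[
Z=\{z\in\F^m:|z_{B_j}|\in\{0,h_j\}\text{ for all }j\},\qquad
\cA=\{A\subseteq[m]:|A\cap B_j|=2\text{ for all }j\}.
\]
The \emph{background sets} are the sets $\{x:x_A=a\}$ with $A\in\cA$ and $a\in\F^A$, and the sets $V_z$ with $z\in Z$. They are recovery sets of the symbols $[m]\setminus A$ and $z$, respectively. In both cases the complement of the symbol contains a member of $\cA$, so its order is indeed at most $r$.

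\begin{lemma}\label{lem:back}
Let $\eta=1/(2n^4)$. For every $\phi:\F^m\to[0,\eta]$ there is an allocation on the background sets, depending affinely on $\phi$, whose load is exactly $1-\phi(x)$ for $x\in Z$ and at most $1-\eta$ for $x\notin Z$.
\end{lemma}

\begin{proof}
All computations in this proof are over $\R$. Consider first one block, of size $M=2h-1$. Put $\kappa=\binom Mh$ and define, on $\{0,1\}^M$,
\[
q(x)=1+\kappa(|x|-h)^2,\qquad
\ell(x)=(q(0)-\kappa)\one_{\{0\}}(x)+\sum_{|u|=h}\one_{V_u}(x).
\]
(The square is the one used in the classical second-moment bound for pairwise independent bits.) If $|x|\in\{0,h\}$, then $\ell(x)=q(x)$. Otherwise $0\le\ell(x)\le\kappa\le q(x)-1$. Moreover, $q$ is the average over all pairs $\{i,j\}$ in the block of
\[
q_{ij}(x)=1+\kappa\Bigl(h^2-\tfrac{M^2}{2}(x_i+x_j)+M(M-1)x_ix_j\Bigr).
\]
The bracket takes the values $h^2$, $h^2-M^2/2$ and $h^2-M$. Hence $|q_{ij}(x)|\le q(0)\le4^M$.

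Let $Q$ and $L$ be the products over all blocks of the functions $q$ and $\ell$. They are integer valued, so
\begin{equation}\label{eq:gap}
Q=L\ \text{ on } Z,\qquad Q-L\ge1\ \text{ outside } Z.
\end{equation}
Expanding the products gives
\[
L=\sum_{z\in Z}\alpha_z\one_{V_z},\qquad Q(x)=\frac1{|\cA|}\sum_{A\in\cA}Q_A(x_A),
\]
with $\alpha_z\ge1$ and $|Q_A|\le Q(0)\le n^2$.

Let $\rho(z)$ be the number of nonzero blocks of $z$. If $z\subseteq z'$ both lie in $Z$, then $z$ arises from $z'$ by setting some blocks to zero. By inclusion-exclusion, the numbers
\[
\beta_z=\sum_{z'\in Z,\ z'\supseteq z}(-1)^{\rho(z')-\rho(z)}\phi(z')
\]
satisfy $\sum_{z\in Z}\beta_z\one_{V_z}(x)=\phi(x)$ for all $x\in Z$. Also $|\beta_z|\le n\eta\le n^{-2}$.

Assign the rate $(1-Q_A(a)/Q(0))/|\cA|$ to $\{x:x_A=a\}$, and the rate $\alpha_z/Q(0)-\beta_z$ to $V_z$. These rates are nonnegative, and the load of server $x$ is
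\[
1-\frac{Q(x)-L(x)}{Q(0)}-\sum_{z\in Z}\beta_z\one_{V_z}(x).
\]
By~\eqref{eq:gap}, this equals $1-\phi(x)$ on $Z$. Elsewhere it is at most $1-n^{-2}+n^2\eta\le1-\eta$.
\end{proof}

\subsection{From Arbitrary Capacities to Uniform Capacities}

\begin{theorem}\label{thm:cap}
There is an absolute constant $C_0$ with the following property. Let $0\le r'\le m'-2$ and $\min\{r,m-r\}\ge C_0m'$. Then there exist $\eta\ge2^{-C_0m'}$, an injection $\iota$ from the symbols of $\RM(r',m')$ to those of $\RM(r,m)$, and an affine map $\bb'$ such that, for all $\bl'\ge0$ and all $\bmu'\ge0$ with $\sum_v\mu'_v\le\eta$,
\begin{equation}\label{eq:cap}
\bl'\in\cS_{r',m'}(\bmu')\iff\bb'(\bmu')+\sum_{T'}\lambda'_{T'}\be_{\iota(T')}\in\cS_{r,m}.
\end{equation}
For these $\bmu'$, the vector $\bb'(\bmu')$ is nonnegative and vanishes on the image of $\iota$.
\end{theorem}

\begin{proof}
We prove the statement for one pair $(r,m)$ with $m=O(m')$, and enlarge the parameters at the end.

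Put $s'=m'-r'\ge2$. Let $d\ge2$ be the least integer such that $2^d-1-d\ge m'$ and $d+s'$ is even. Then $2^d=O(m')$. Put $s=d+s'$ and $t=s/2-1\ge1$. Take a block $B_0$ of size $2^{d+1}-1$ and blocks $B_1,\dots,B_t$ of size $7$. Let $m$ be their total size, let $r=m-s$, and take $\eta$ from Lemma~\ref{lem:back}.

\smallskip
\noindent\underline{A family of subspaces:}
Label the coordinates of $B_0$ by $*$ and by two labels $a,\bar a$ for each nonzero $a\in\F^d$. Let $I$ consist of the $d$ unbarred labels that are unit vectors, and let $J$ consist of $m'$ other unbarred labels. We identify the servers of $\RM(r',m')$ with the vectors $v\in\F^J$, and put $v_a=0$ for $a\notin J$. For $\xi\in\F^d$ and $\tau\in\F$, define $u=u(v,\xi,\tau)\in\F^{B_0}$ by
\[
u_*=\tau,\qquad u_a=a\cdot\xi+\tau v_a,\qquad u_{\bar a}=u_a+\tau .
\]
For fixed $v$, the coordinates of $u$ run once through all nonzero linear forms in $(\xi,\tau)$. These words therefore form a simplex code: every nonzero word has weight $2^d$, and any two coordinates are linearly independent. Let $D$ be the direct sum of $[7,3]$ simplex codes on $B_1,\dots,B_t$, and set
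\[
U_v=\{u(v,\xi,\tau):\xi\in\F^d,\ \tau\in\F\}\times D,\qquad F_v=\{u(v,0,1)\}\times D .
\]
Then $F_v\subseteq U_v\subseteq Z$. A word $u(v,\xi,\tau)$ determines $\tau=u_*$ and $\xi=u_I$, and it determines $v$ when $\tau=1$. Hence $F_v\cap U_{v'}=\emptyset$ for $v'\ne v$.

For $A\in\cA$, the projection $x\mapsto x_A$ maps $U_v$ onto $\F^A$. So every background set $R$, with symbol $T$, satisfies $|R\cap U_v|=|V_T\cap U_v|\le2^{-s}|U_v|$. By Lemma~\ref{lem:sub}, it minimizes the intersection with $U_v$ among the recovery sets of $T$, simultaneously for all $v$. Thus
\begin{equation}\label{eq:tight}
w(R)=c_T(w)\quad\text{whenever}\quad w=\sum_v p(v)\one_{U_v}\ \text{ with }p\ge0.
\end{equation}

Define $\phi$ to be $\mu'_v$ on $F_v$, zero on the rest of $\bigcup_vU_v$, and $\eta$ outside $\bigcup_vU_v$. Let $\bb'(\bmu')$ be the demand served by the allocation of Lemma~\ref{lem:back}. For a symbol $T'\subseteq J$, write $A'=J\setminus T'$ and define
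\[
\iota(T')=[m]\setminus(I\cup A').
\]
This is a symbol because $|I\cup A'|\ge d+s'=s$. It contains $B_1$, so it is not the symbol of a background set. Denote the vector on the right of~\eqref{eq:cap} by $\bl$.

\smallskip
\noindent\underline{Achievability:}
Let $R'$ be a recovery set of $T'$, with indicator $f=y^{A'}+g'$, where $\deg g'<s'$. Define $R\subseteq\F^m$ by
\[
\one_R(x)=y^I\cdot\bigl(f(x_J)+f(0)(1+x_*)\bigr).
\]
Since $s'\ge2$, this polynomial differs from $y^{I\cup A'}$ by one of degree less than $d+s'=s$. So $R$ recovers $\iota(T')$. At a point of $U_v$ the polynomial vanishes unless $\xi=0$. For $\xi=0$ its value is $f(\tau v)+f(0)(1+\tau)=\tau f(v)$. Therefore $R\cap U_v$ equals $F_v$ if $v\in R'$ and is empty otherwise.

Suppose that $\bl'\in\cS_{r',m'}(\bmu')$. In a feasible allocation for $\bl'$, replace each $R'$ by $R$, and add the result to the background allocation. The added load is at most $\mu'_v$ on $F_v$ and zero on the rest of $\bigcup_vU_v$. On any other server it is at most $\sum_{T'}\lambda'_{T'}\le\sum_v\mu'_v\le\eta$. By Lemma~\ref{lem:back}, no total load exceeds one, and so $\bl\in\cS_{r,m}$.

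\smallskip
\noindent\underline{Converse:}
Suppose that $\bl'\notin\cS_{r',m'}(\bmu')$. By Lemma~\ref{lem:dual} there is $p\ge0$ on $\F^J$ with
\begin{equation}\label{eq:viol}
\sum_{T'}c_{T'}(p)\lambda'_{T'}>\sum_vp(v)\mu'_v .
\end{equation}
Let $w=\sum_vp(v)\one_{U_v}$. This function is supported on $Z$, where the background load is $1-\phi$. By~\eqref{eq:tight},
\begin{equation}\label{eq:cost}
\sum_Tc_T(w)\,b'_T(\bmu')=\sum_xw(x)(1-\phi(x))=w(\F^m)-|D|\sum_vp(v)\mu'_v .
\end{equation}

Now let $R$ be any recovery set of $\iota(T')$, so that $\one_R=y^{I\cup A'}+g$ with $\deg g<s$. For $\delta\in D$, consider the $\F$-valued function
\[
f_\delta(v)=\sum_{\xi\in\F^d}\one_R\bigl(u(v,\xi,1),\delta\bigr).
\]
The term $y^{I\cup A'}$ contributes only at $\xi=0$, where it equals $\prod_{a\in A'}(1+v_a)$. Since $u(v,\xi,1)$ is affine in $(v,\xi)$, the term $g$ contributes a polynomial in $v$ of degree less than $s-d=s'$. By Lemma~\ref{lem:rec}, the support of $f_\delta$ recovers $T'$. For each $v$ in this support, $R\cap U_v$ contains a point with second component $\delta$. Summing over $\delta$ gives $w(R)\ge|D|\,c_{T'}(p)$, and hence
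\[
c_{\iota(T')}(w)\ge|D|\,c_{T'}(p).
\]
Together with~\eqref{eq:viol} and~\eqref{eq:cost}, this yields $\sum_Tc_T(w)\lambda_T>w(\F^m)$. Thus $\bl\notin\cS_{r,m}$.

\smallskip
\noindent\underline{Larger parameters:}
Let $\tilde r\ge r$ and $\tilde s\ge s$. Let $T_0$ be the complement of a member of $\cA$, and form $\tilde\bl$ from $\bl$ as in Lemma~\ref{lem:pad}. If $\bl'\in\cS_{r',m'}(\bmu')$, part (i) of that lemma gives $\tilde\bl\in\cS_{\tilde r,\tilde m}$. Otherwise, take $w$ as above. By~\eqref{eq:tight} we have $c_{T_0}(w)=2^{-s}w(\F^m)$, so part (ii) gives
\[
\sum_Sc_S(\tilde w)\tilde\lambda_S>w(\F^m)+(2^{\tilde s}-2^s)2^{-s}w(\F^m)=\tilde w(\F^{\tilde m}).
\]
Hence $\tilde\bl\notin\cS_{\tilde r,\tilde m}$. The theorem therefore holds for $(\tilde r,\tilde m)$ with the same $\eta$. As $r$, $s$ and $\log_2(1/\eta)$ are all $O(m')$, a suitable $C_0$ exists.
\end{proof}

\subsection{From Reed-Muller Codes to Arbitrary Binary Codes}

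Once capacities are free, a server can be removed by giving it capacity zero, or made available to every request by giving it a large capacity. We combine this with a superimposed code in the sense of Kautz and Singleton~\cite{ks}.

\begin{lemma}\label{lem:embed}
For $\bG\in\F^{K\times N}$ there exist $1\le r'=O(\log(K+N))$, $m'=64r'$, distinct symbols $T'_1,\dots,T'_K$ of $\RM(r',m')$, and an affine map $\bmu\mapsto\bmu'$ from $[0,1]^N$ to $[0,N]^{2^{m'}}$, such that for all $\bl\ge0$,
\[
\bl\in\cS(\bG,\bmu)\iff\sum_i\lambda_i\be_{T'_i}\in\cS_{r',m'}(\bmu').
\]
\end{lemma}

\begin{proof}
Introduce binary variables $a_1,\dots,a_K$ and $\gamma_{j,0},\dots,\gamma_{j,K}$ for $j\in[N]$, subject to
\begin{equation}\label{eq:sys}
\gamma_{j,0}=0,\qquad \gamma_{j,i}+\gamma_{j,i-1}+G_{ij}a_i=0\quad(i\in[K]).
\end{equation}
Each equation involves at most three variables. Each $a\in\F^K$ extends to exactly one solution, and in it $\gamma_{j,K}=(a\bG)_j$.

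Let $r'$ be the least integer such that there are at most $2^{r'}$ variables. A word in $[64]^{r'}$ agrees in $r'/3$ or more positions with at most $2^{r'}64^{2r'/3}=32^{r'}$ words. A greedy choice therefore gives $2^{r'}$ words that agree pairwise in fewer than $r'/3$ positions. View each word as a subset of size $r'$ of $[r']\times[64]$, and identify this ground set with $[m']$. Assign distinct such sets $W_\zeta$ to the variables $\zeta$. A union of at most three of these sets contains no further one.

Let $\Phi\subseteq\F^{m'}$ consist of the following points:
\begin{itemize}
\item all points of weight at most $r'$ other than the $W_\zeta$;
\item for each equation in~\eqref{eq:sys}, the union of the sets $W_\zeta$ of the variables that occur in it with coefficient one.
\end{itemize}
By induction on the weight, a polynomial $f$ of degree at most $r'$ vanishes at the points of the first kind exactly when it has the form $\sum_\zeta f_\zeta x^{W_\zeta}$. It then vanishes at the points of the second kind exactly when $(f_\zeta)$ solves~\eqref{eq:sys}. Put $T'_i=W_{a_i}$ and $o_j=W_{\gamma_{j,K}}$, and note that $o_j\notin\Phi$. The codewords vanishing on $\Phi$ thus correspond bijectively to the vectors $a\in\F^K$, with symbol $T'_i$ equal to $a_i$ and $f(o_j)=(a\bG)_j$.

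By linear algebra, a set of servers contains a recovery set of a symbol if and only if that symbol is zero in every message whose codeword vanishes on the set. Hence $Y\subseteq[N]$ contains a recovery set of symbol $i$ of $\bG$ if and only if $\Phi\cup\{o_j:j\in Y\}$ contains a recovery set of $T'_i$.

Give capacity $\mu_j$ to $o_j$, capacity $N$ to each point of $\Phi$, and capacity zero to all other points. The equivalence above converts allocations in either direction without increasing the loads of the paired servers $j$ and $o_j$. No server in $\Phi$ is overloaded, since a demand in $\cS(\bG,\bmu)$ has total rate at most $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:embed}, and then Theorem~\ref{thm:cap} to $\RM(r',m')$. Put $\varepsilon=\eta/(N2^{m'})$, so that $\varepsilon\bmu'$ has total capacity at most $\eta$. The required equivalence holds with $T_i=\iota(T'_i)$ and $\bb(\bmu)=\bb'(\varepsilon\bmu')$. Since $m'=O(\log(K+N))$, a large enough $C$ ensures both the hypothesis of Theorem~\ref{thm:cap} and the bound on $\varepsilon$. The greedy choice and the explicit rates of Lemma~\ref{lem:back} are computable in time polynomial in $n$.
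\end{proof}

\section{Hardness of Characterizing the SRR}

Let $\cE$ be a family of triples covering a finite set $X$. An \emph{exact transversal} is a subset of $X$ that meets every triple exactly once. We use a variant of the classical reduction from coloring to independent sets. Recall that graph 3-colorability is NP-complete~\cite{gjs}.

\begin{lemma}\label{lem:col}
From a graph $\Gamma$ one can construct $(X,\cE)$ in polynomial time so that the following holds. If $\Gamma$ is 3-colorable, then $X$ is a disjoint union of three exact transversals. Otherwise there is no exact transversal.
\end{lemma}

\begin{proof}
Let $X=(V(\Gamma)\cup E(\Gamma))\times\mathbb Z_3$. Take the triples $\{v\}\times\mathbb Z_3$ for vertices $v$, and $\{(u,a),(v,a),(uv,a)\}$ for edges $uv$ and $a\in\mathbb Z_3$. Given a proper coloring $\chi$, give $(v,a)$ the color $\chi(v)+a$, and give $(uv,a)$ the color missing from its triple. The three color classes are exact transversals. Conversely, an exact transversal contains one element $(v,\chi(v))$ for each vertex $v$, and the edge triples force $\chi$ to be proper.
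\end{proof}

\subsection{Size of Descriptions and the Membership Problem}

A \emph{description of size $\sigma$} of a polytope expresses it as a linear image of an affine section of the cone of positive semidefinite $\sigma\times\sigma$ matrices. Taking diagonal matrices, one sees that this includes every linear program with $\sigma$ inequalities and any number of auxiliary variables. In particular, a polytope with $\sigma$ facets or $\sigma$ vertices has a description of size $\sigma$.

Lee, Raghavendra, and Steurer~\cite[Corollary~1.2]{lrs} proved that for every $\nu$ there is a graph on $\nu$ vertices whose stable set polytope requires descriptions of size $2^{\Omega(\nu^{1/13})}$. The earlier result for linear programs is due to Fiorini et al.~\cite{fmptw}.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ such that, if $\min\{r,m-r\}$ is sufficiently large, every description of $\cS_{r,m}$ has size at least $2^{2^{c\min\{r,m-r\}}}$. The same lower bound holds for the numbers of facets and of vertices.
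\item[(ii)] Fix a rational $0<\delta<1$ and let $r=\lfloor\delta m\rfloor$. Given $m$ and all $k$ entries of a rational vector $\bl$, deciding whether $\bl\in\cS_{r,m}$ is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\cE=\{E_1,\dots,E_K\}$, let $\bG_\cE$ have rows $\one_{E_1}$ and $\one_{E_1}+\one_{E_i}$, $2\le i\le K$, with $N=|X|$ columns. The recovery sets of its first symbol are the sets that meet every triple in an odd number of points. So in an allocation serving $\theta\be_1$, the loads in each triple add up to at least $\theta$. Equality holds for all triples if and only if only exact transversals have positive rate.

(i) Given a graph on $\nu$ vertices, take a triple $\{u,v,uv\}$ for each edge $uv$, and a triple $\{v,v',v''\}$ with two new elements for each vertex $v$. Then $K+N\le5\nu^2$. The intersections of the exact transversals with the vertex set are precisely the stable sets. By the observation above,
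\[
\Pi=\Bigl\{\bmu\in[0,1]^X:\ \be_1\in\cS(\bG_\cE,\bmu),\ \ \sum_{j\in E}\mu_j=1\text{ for all }E\in\cE\Bigr\}
\]
is the convex hull of the exact transversals. Indeed, for $\bmu\in\Pi$ an allocation serving $\be_1$ must use only exact transversals and must have load exactly $\bmu$; the reverse inclusion is immediate. So $\Pi$ projects onto the stable set polytope.

Take $\nu=\lfloor\frac13\,2^{\min\{r,m-r\}/(2C)}\rfloor$. Then Theorem~\ref{thm:main} applies, and the condition $\be_1\in\cS(\bG_\cE,\bmu)$ can be replaced by $\bb(\bmu)+\varepsilon\be_{T_1}\in\cS_{r,m}$. Since $\bb$ is affine, a description of $\cS_{r,m}$ of size $\sigma$ gives one of the stable set polytope of size $\sigma+2N$. For the graph from~\cite{lrs} we obtain $\sigma+10\nu^2\ge2^{\Omega(\nu^{1/13})}$, which proves (i).

(ii) Since $k\ge2^r$, the length $n$ is polynomial in the input size. An achievable demand has a basic feasible allocation, which uses at most $n+k$ recovery sets and has rates of polynomial bit length. So the problem is in NP.

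For hardness, take $\cE$ from Lemma~\ref{lem:col} and let $\bmu$ be the all-one vector. If $\Gamma$ is 3-colorable, three disjoint exact transversals serve $3\be_1$. Conversely, a feasible allocation serving $3\be_1$ uses only exact transversals, so $\Gamma$ is 3-colorable. Choose the least $m$ for which Theorem~\ref{thm:main} applies to $\bG_\cE$. Then $m=O(\log(K+N))$, so the vector $\bb(\bmu)+3\varepsilon\be_{T_1}$ is computable in time polynomial in the size of $\Gamma$. It lies in $\cS_{r,m}$ if and only if $\Gamma$ is 3-colorable.
\end{proof}

\subsection{Total Service Rates for All $2\le r\le m-2$}

The preceding results need both $r$ and $m-r$ to grow. We now show that a hard problem is already present for $r=2$ and for $m=r+2$. For a list $\cT$ of symbols, consider the inequality
\begin{equation}\label{eq:sum}
\sum_{T\in\cT}\lambda_T\le2^{m-r}.
\end{equation}
It holds on $\cS_{r,m}$ for every $\cT$ when $r=1$~\cite[Theorem~2]{kks} and when $m=r+1\ge3$~\cite[Theorem~1]{ysz}.

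\begin{theorem}\label{thm:sum}
Let $r=r(m)$ be computable in time polynomial in $m$, with $2\le r\le m-2$ for all large $m$. Given $m$ in unary and a list $\cT$ of symbols, it is NP-hard to decide whether~\eqref{eq:sum} holds on $\cS_{r,m}$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a graph with at least one edge, and take $(X,\cE)$ from Lemma~\ref{lem:col}. Call $\{i,j\}\subseteq X$ a \emph{pair} if it lies in a triple. If $\Gamma$ is 3-colorable, we can choose nonzero vectors $\pi_i\in\F^2$, $i\in X$, that are distinct within each triple. We first treat two codes with coordinate set $X$, so that $m=|X|$. For each of them we show that~\eqref{eq:sum} holds if and only if $\Gamma$ is 3-colorable.

In both cases $\cT$ will consist of $\emptyset$ and some symbols of order $r$. If~\eqref{eq:sum} holds, Lemma~\ref{lem:dual} gives $w\ge0$ with total weight at most $2^s$ and $c_T(w)\ge1$ for $T\in\cT$. The $2^s$ cosets of $V_T$ are disjoint recovery sets when $|T|=r$, and $\{0\}$ recovers $\emptyset$. Therefore
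\begin{equation}\label{eq:tile}
w(0)=1,\qquad w(x+V_T)=1\quad\text{for all }x\in\F^X,\ T\in\cT\setminus\{\emptyset\}.
\end{equation}
In the other direction, suppose that a subspace $U$ of size $2^s$ meets each $V_T$, $T\in\cT$, only in $0$. Then $c_T(\one_U)\ge1$ by Lemma~\ref{lem:sub}, and~\eqref{eq:sum} holds.

\textbf{Case 1:} $r=2$, and $\cT$ consists of $\emptyset$ and the pairs.
If $\Gamma$ is 3-colorable, take $U=\{x:\sum_ix_i\pi_i=0\}$.

Conversely, assume~\eqref{eq:tile}. Let $w(x)=1$ and let $\{i,j,l\}$ be a triple. Then $w$ vanishes at the six points obtained from $x$ by changing one or two of these coordinates. The coset $x+\be_l+V_{\{i,j\}}$ contains three of those points, so its fourth point $x+\be_i+\be_j+\be_l$ has weight one. Starting from $0$, we conclude that $w=1$ on the span $\Delta$ of the triples.

Let $\hat w(z)=2^{-m}\sum_xw(x)(-1)^{x\cdot z}$. The mean of $w$ on $\Delta$ is $\sum_{z\in\Delta^\perp}\hat w(z)$. This mean is $1$, whereas $\hat w(0)=1/4$, so $\hat w(z)\ne0$ for some nonzero $z\in\Delta^\perp$. If $z$ were disjoint from a pair $T$, its character would be constant on the cosets of $V_T$, and~\eqref{eq:tile} would give $\hat w(z)=0$. So $z$ meets every pair. It also meets each triple in an even number of points, hence in exactly two. Thus $X\setminus z$ is an exact transversal, and $\Gamma$ is 3-colorable.

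\textbf{Case 2:} $s=2$, and $\cT$ consists of $\emptyset$ and the complements of the pairs.
If $\Gamma$ is 3-colorable, take $U=\{(\pi_i\cdot\xi)_{i\in X}:\xi\in\F^2\}$.

Conversely, assume~\eqref{eq:tile}. For each pair $\{i,j\}$, each of the four sets $\{x:x_i=a,\ x_j=b\}$ has weight one, and for $a=b=0$ all of this weight is at the origin. So a nonzero point of positive weight has at most one zero in each triple. The nonzero points have total weight $3$, and for each $i$ those with $x_i=0$ have total weight $1$. Summing over the three elements of a triple shows that every nonzero point of positive weight has exactly one zero in it. The zeros of such a point form an exact transversal, and $\Gamma$ is 3-colorable.

\textbf{General parameters.}
Take a large enough $m\ge2|X|$ with $m=O(|X|)$, and let $r=r(m)$. Either $m-r\ge|X|$ or $r\ge|X|$, so Lemma~\ref{lem:pad} leads to $\RM(r,m)$ from the code of Case~1 or of Case~2, respectively. Use the list $\{T\cup P:T\in\cT\}$, and choose $T_0\in\cT\setminus\{\emptyset\}$. If $\Gamma$ is 3-colorable, part (ii) of that lemma, applied to $\one_U$, proves~\eqref{eq:sum} for the new list. If not, part (i) turns a demand violating the old inequality into one violating the new inequality.
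\end{proof}

\begin{example}
In~\cite[Remark~2]{ysz} a total rate of $13/3$ is reported for $\RM(2,4)$, using the constant symbol and all six symbols of order two. These six symbols are the edges of the complete graph on four vertices, which is not 3-colorable. After any one of them is removed the graph becomes 3-colorable, and the subspace of Case~1 bounds the total rate of the constant symbol and the other five by $4$.
\end{example}

\begin{remark}
All of our results concern the exact region. The factor $\varepsilon$ in Theorem~\ref{thm:main} is small, so they are consistent with the factor-two approximation of~\cite{lsl} and do not exclude much better ones. In Theorem~\ref{thm:sum} the input may be far shorter than the code length, so an algorithm polynomial in $n$ is not excluded when $r$ or $m-r$ is fixed. For $r=\lfloor\delta m\rfloor$, Theorem~\ref{thm:hard} excludes such a membership algorithm unless $\mathrm{P}=\mathrm{NP}$.
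\end{remark}

\end{document}
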